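# The Exact Reliability of Playoff Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An even number $n$ of players compete for $T$ rounds, with at most one game per player per round and with rematches allowed. The best player wins each of his games with the same probability $p>1/2$. We determine the exponent of the least possible probability of crowning someone else, as $n,T\to\infty$ with $(\ln n)/T\to R$, at every rate $R$ below capacity. We do this in two of the three models of Adler, Gemmell, Harchol-Balter, Karp and Kenyon, and both exponents have explicit formulas. When the other players are evenly matched, the plain Swiss system attains the optimal exponent for all $p$ and $R$ at once. When an adaptive adversary decides the other games and $p$ is known, the optimal exponent is attained by a Swiss qualifier that feeds a concurrent final. For the third model, strong transitivity, we prove only bounds: its exponent lies between the other two, and is strictly below the first when $R>0$.

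## 1 Introduction

A championship has to fit into a calendar. The number of rounds is limited, nobody can be in two games at once, and the stronger side sometimes loses. Adler, Gemmell, Harchol-Balter, Karp and Kenyon [AGHKK] asked how such an event should be designed. They showed that a variant of the Swiss system of chess comes close to the best order of growth in the number of rounds.

Orders of growth cannot tell us which design is best, because a constant factor in the number of rounds can change the error probability by a power. This paper finds the exact asymptotic trade-off between players, rounds and error. It treats the *symmetric case* of [AGHKK], in which the best player has the same advantage over every opponent.

There are $n$ players, with $n$ even. An unknown one of them, the *best player*, wins each of his games with probability $p\in(1/2,1)$, whatever has happened before. A *playoff* lasts $T$ rounds. In each round it chooses disjoint pairs of players, adaptively and possibly at random, and each pair plays one game. A pair may meet repeatedly. At the end the playoff names a champion. The three models of [AGHKK] govern the games that do not involve the best player.

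**The Adversary Model (ADV).** These games are decided by an adversary who knows the identity of the best player and the whole history.

**The Strong Transitivity Model (TRANS).** The players have an unknown ranking with the best player first, and rank $i$ beats rank $j$ with a fixed unknown probability $p_{ij}$. For $i<j$ we have $p_{ij}\ge 1/2$, and for $i<j<k$ we have $p_{ik}\ge\max(p_{ij},p_{jk})$.

**The Discriminating Model (DISC).** In addition, $p_{ki}/p_{kj}$ is nonincreasing in $k$ whenever $i<j$. In the symmetric case this says exactly that *all games not involving the best player are fair*. Indeed, taking $i=1$ gives $p_{kj}\le p_{jj}=1/2$ for $2\le k<j$. Conversely, the resulting matrix is a Bradley–Terry matrix, and so is discriminating.

Let $\Delta_M(n,T)$ be the least worst-case error probability of a playoff in model $M$. Then $\Delta_{DISC}\le\Delta_{TRANS}\le\Delta_{ADV}$.

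### 1.1 Main Results

Put
$$\beta=\tfrac12\ln\frac p{1-p},\qquad \varphi(u)=\ln\cosh(\beta u),\qquad \psi(s)=\frac{\varphi(s)}s,\qquad\psi(0)=0 .$$
Write $\xi=1$ for a win and $\xi=-1$ for a loss, and let $\pi_u(\xi)=\frac12e^{u\beta\xi-\varphi(u)}$. Thus $\pi_0$ describes a fair game and $\pi_1$ a game of the best player. The relative entropies of $\pi_u$ with respect to $\pi_0$ and $\pi_1$ are
$$I(u)=u\varphi'(u)-\varphi(u),\qquad K(u)=\varphi(1)+I(u)-\varphi'(u).$$
The functions $\psi$ and $I$ increase strictly on $[0,1]$. The function $K$ decreases strictly on $[-1,1]$, and $K(1)=0$. The *capacity* is $C=I(1)=\ln2+p\ln p+(1-p)\ln(1-p)$. Define
$$E_{DISC}(R)=\sup_{0<a<1,\;0<s\le1}\Big[\varphi(1)-\max\{\varphi(1-2a),\ \varphi(a)+(1-a)\psi(s)\}-\frac{1-a}{s}R\Big],$$
$$E_{ADV}(R)=\sup_{0<u<1,\;0<s\le1}\ \frac2{3-u}\Big[\varphi(1)-\max\{\varphi(u),\ \psi(s)\}-\frac{1-s}{s}R\Big].$$

Unless stated otherwise, limits are taken with $p$ fixed, $n,T\to\infty$ and $(\ln n)/T\to R\in[0,C)$. We prove the following.

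| Model | Behavior of $\frac1T\ln(1/\Delta_M)$ | Playoff attaining it |
|---|---|---|
| DISC | tends to $E_{DISC}(R)$ | the plain Swiss system |
| ADV | tends to $E_{ADV}(R)$ | a Swiss qualifier with a concurrent final |
| TRANS | limit points are at least $E_{ADV}(R)$, and below $E_{DISC}(R)$ if $R>0$ | open |

The plain Swiss system pairs first with second in the standings, third with fourth, and so on. Its pairings use neither $p$ nor $T$. The playoff for ADV uses both, and its guarantee needs only that the best player wins each game with probability *at least* $p$.

The curve $E_{DISC}$ has two regimes. Let $a_c\in(0,1/3)$ solve $\psi(a_c)=\varphi(1-2a_c)$, and let $R_c=I(a_c)$. For $R\ge R_c$ we have $E_{DISC}(R)=K(s)$, where $I(s)=R$. The decisive risk there is that the best player never stands out from the field. For $R<R_c$ the decisive risk is that an early leader is caught in a long duel. Against an adversary the decisive event is different again: it ends in a race among *three* players, only two of whom can meet in any round.

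These exponents determine the number of rounds to first order. For a fixed error probability it is $(1+o(1))(\ln n)/C$ in all three models. For error $n^{-\gamma}$ the models differ. The next table gives the number of rounds in units of $(\ln n)/C$, with the formulas evaluated in the limit $p\to1/2$, where $\varphi(u)/C\to u^2$.

| Model | $\gamma\to0$ | $\gamma=1$ | $\gamma\to\infty$ |
|---|---|---|---|
| DISC | $1$ | $4$ | $\sim\frac98\gamma$ |
| ADV | $1$ | $\approx4.29$ | $\sim\frac{3+2\sqrt2}4\gamma$ |

Sections 3 and 4 prove the matching bounds for DISC, and Sections 5 and 6 those for ADV. Section 7 treats TRANS, and Section 8 converts the exponents into rounds.

## 2 Previous Results

For fixed $p$ and fixed error probability, Feige, Raghavan, Peleg and Upfal [FRPU] showed that $O(\log n)$ rounds suffice. The three models are from [AGHKK], as is the idea of using Swiss pairings against an adversary. That paper allows unequal advantages, but its bounds do not determine leading constants or error exponents. Tournaments that tolerate a bounded number of adversarial errors appear in [BLR]. The accuracy of the Swiss system has been studied by simulation [SBC], [CS].

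Much of the later work counts games, as in the sharp constants for noisy sorting [GX] and maximum finding [ZWGJW] and the bounds for Condorcet winners [STV]. Other work counts rounds but lets a player take part in many games per round [BMW], [BMP]. For adaptive experiments of fixed length with several hypotheses, [NAV] gives bounds on the error exponent, and [KTH] describes minimax exponents for best-arm identification by an optimization over allocation rules.

The closest results concern the binary symmetric channel with feedback. A playoff in DISC can be simulated by a feedback code: orient each pair at random, transmit the side of the best player, and award every game to the side that is received. So the sphere-packing bound [Do] and Berlekamp's zero-rate bound [Be], [Bu2] apply to playoffs. They coincide with our Theorem 1 for $R\ge R_c$ and for $R=0$ respectively. Zigangirov [Z] and Burnashev [Bu1] gave good feedback codes at positive rates, and the recent preprint [FL] characterizes the feedback exponent of finite memoryless channels by a game.

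These codes do not give playoffs. A code may set one message against all the others, whereas a player has a single opponent. Codes also face no adversary of the kind in ADV. To our knowledge, the lower bound for $0<R<R_c$, the optimality of the Swiss system, and the results for ADV and TRANS are new.

Several of our tools are borrowed:

- Dividing time into two phases in a lower bound follows [SGB].
- Lemma 3 is a form of the fact that adaptivity does not help in testing two hypotheses [Be], [Ha].
- Lemma 5 is a weight argument in the style of [Be].
- Exponential weights with a cap are used in online learning [WK].
- The penalties of Section 6 are cumulative-sum statistics [Pa].

## 3 A Lower Bound for $\Delta_{DISC}$

Each of our lower bounds concerns a weighted average of the error over fixed scenarios. We may therefore take the playoff to be deterministic. We may also assume that everyone plays in every round, since the results of extra games can be ignored.

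The *score* $x_i(t)$ of player $i$ after $t$ rounds is $\beta$ times his wins minus losses. Let $\mathbb P_0$ be the law under which every game is fair. If $i$ is the best player in DISC, the likelihood ratio with respect to $\mathbb P_0$ is $e^{x_i(T)-T\varphi(1)}$. The error, averaged over the identity of the best player, is therefore
$$\frac1n\,e^{-T\varphi(1)}\ \mathbb E_0\sum_{i\ne\text{champion}}e^{x_i(T)}.\tag{1}$$

Let $X_t$ be $\beta$ times a simple random walk. By Stirling's formula, each attainable value $t\varphi'(u)+o(t)$ of $X_t$ has probability $e^{-tI(u)+o(t)}$. We shall also use the following identities, which are immediate from the definitions for $s>0$:
$$\varphi'(s)=\psi(s)+\frac{I(s)}s,\qquad K(s)=\varphi(1)-\psi(s)-\frac{1-s}{s}I(s).\tag{2}$$

**Theorem 1** $\ \limsup\frac1T\ln(1/\Delta_{DISC})\le E_{DISC}(R)$.

The proof rests on two facts. No pairing rule can prevent lucky players from appearing, and nothing separates two players faster than having them play each other.

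**Lemma 2** *Fix a player $k$. Suppose that his results in the first $t$ rounds are fixed in advance and that all other games are fair. Suppose that $(n-1)\Pr[X_t\ge f]\ge2t+8$. Then, with probability at least $1/2$, at least two players other than $k$ have not met $k$ and have score at least $f$ after $t$ rounds.*

**Proof.** For $j\ne k$, define $\tilde x_j$ like $x_j$, but with each result against $k$ replaced by a fresh fair coin. Each $\tilde x_j$ is distributed as $X$. Given the past, the next steps of $\tilde x_j$ and $\tilde x_{j'}$ are either independent or opposite.

Let $M_j$ be the martingale of conditional probabilities of the event $\tilde x_j(t)\ge f$. Each step of $M_j$ is a nonnegative predictable multiple of the step of $\tilde x_j$. Hence $M_jM_{j'}$ is a supermartingale, and these events have nonpositive pairwise covariances.

The number of events that occur thus has mean $\mu\ge2t+8$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2\ge t+4$ with probability at least $1/2$. At most $t$ players have met $k$, and for the rest $\tilde x_j=x_j$. □

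**Lemma 3** *Let $U_r(y,z)=\mathbb E\min(e^{y+X_r},e^{z-X_r})$. Suppose that players $k$ and $j$ have scores $y$ and $z$ with $r$ rounds left. Then, under $\mathbb P_0$, the conditional expectation of $\min(e^{x_k(T)},e^{x_j(T)})$ is at least $U_r(y,z)$.*

**Proof.** We use induction on $r$, the case $r=0$ being trivial. The next steps of the two scores are opposite or independent. Independent steps are a mixture of opposite steps and equal steps.

Averaging $U_{r-1}$ over opposite steps gives $U_r(y,z)$. Averaging over equal steps gives $e^{\varphi(1)}U_{r-1}(y,z)$. This is at least $U_r(y,z)$, because for a fair sign $\xi$ we have $\mathbb E\min(Ae^{\beta\xi},Be^{-\beta\xi})\le e^{\varphi(1)}\min(A,B)$. □

**Proof of Theorem 1.** *Parameters.* We find $\theta\in(0,1]$ and $0\le s\le a<1$ such that, with $u=1-2a$,
$$\theta I(s)=R,\qquad \theta\varphi'(a)-(1-\theta)\varphi'(u)=\theta\varphi'(s)+(1-\theta)\varphi'(u).\tag{3}$$

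If $R\ge R_c$, take $\theta=1$ and $s=a$ with $I(a)=R$. Then $\varphi(a)+(1-a)\psi(s)=\psi(a)\ge\varphi(u)$. For $a\le1/2$ the inequality follows from $a\ge a_c$, and for $a>1/2$ it follows from $|u|\le a$.

If $R<R_c$, let $a$ range over $[a_c,1/3]$ and define $s$ by
$$(1-a)\psi(s)=\varphi(1-2a)-\varphi(a).$$
The right side lies in $[0,(1-a)\psi(a)]$, so $s\in[0,a]$, with $s=a$ only at $a=a_c$. The second equation of (3) now determines $\theta\in(0,1]$. The quantity $\theta I(s)$ is continuous in $a$, equals $R_c$ at $a_c$, and vanishes at $1/3$. So it equals $R$ for some $a>a_c$. For this choice $s<a$ and $\theta<1$.

In both cases,
$$\theta[\varphi(a)+(1-a)\psi(s)]+(1-\theta)\varphi(u)=\max\{\varphi(1-2a),\varphi(a)+(1-a)\psi(s)\}=:\Lambda.\tag{4}$$

*A leader and a challenger.* Let $t=\lfloor\theta T\rfloor$, $r=T-t$ and $h=t\varphi'(a)$. We choose $f\le h$ with the following property for large $T$: given the first $t$ results of any player $k$, some other player has score at least $f$ at time $t$ with probability at least $1/2$.

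- If $s>0$, fix $s'\in(0,s)$ and put $f=t\varphi'(s')$. Lemma 2 applies because $\theta I(s')<R$.
- If $s=0$, put $f=-\beta t/(n-1)=o(T)$. This works because the scores sum to zero.

Let $N$ count the players who have score at least $h$ at time $t$ while some other player has score at least $f$. Then $\mathbb E_0N\ge\frac n2\Pr[X_t\ge h]$. At time $t$ we can select at least $N/3$ disjoint pairs whose scores are at least $h$ and $f$ respectively: one pair if $N=1$, and $\lfloor N/2\rfloor$ pairs otherwise. Each pair contains a player who will not be champion. By (1) and Lemma 3,
$$\Delta_{DISC}\ge\tfrac16\,e^{-T\varphi(1)}\Pr[X_t\ge h]\ U_r(h,f).$$

In $U_r$, keep only an attainable value of $X_r$ nearest to $r\varphi'(u)$. Take the limit, and then let $s'\uparrow s$ if $s>0$. This bounds the $\limsup$ in the theorem by
$$E^*=\varphi(1)+\theta I(a)+(1-\theta)I(u)-m,$$
where $m$ is the common value of the two sides of the second equation in (3).

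*Evaluation.* Write $m$ as $a$ times the left side plus $1-a$ times the right side. Then
$$E^*=\varphi(1)-\theta\varphi(a)-(1-\theta)\varphi(u)-\theta(1-a)\varphi'(s).$$
If $s>0$, then (2), (3) and (4) give $E^*=\varphi(1)-\Lambda-(1-a)R/s\le E_{DISC}(R)$. If $s=0$, then $R=0$, $a=1/3$ and $E^*=\varphi(1)-\varphi(1/3)$. This is at most $E_{DISC}(0)$, as we see by letting $s\to0$ in the definition. □

Theorem 4 will show that $E^*=E_{DISC}(R)$. For later use, substituting each side of (3) for $m$ in turn gives
$$E^*=\theta K(a)+(1-\theta)K(-u)=\theta\big(I(a)-I(s)\big)+\theta K(s)+(1-\theta)K(u).\tag{5}$$

## 4 An Upper Bound on $\Delta_{DISC}$

```
Program Swiss(n, T)
  Seed the players in uniformly random order.
  Do T times:
    Rank the players by score, breaking ties by seed.
    Play first against second, third against fourth, and so on.
  Output the first player in the final ranking.
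```

**Theorem 4** *Let $n$ be even, $T\ge2$ and $R=(\ln n)/T$. In DISC, Swiss errs with probability at most*
$$\exp\big(-T\,E_{DISC}(R)+O(\sqrt{T\ln T})\big),$$
*where the implied constant depends only on $p$.*

We control all but $2T$ of the players by a deterministic argument, and the front-runners by a potential function. Both tools are used again in Section 6.

### 4.1 The Field

**Lemma 5** *Let an even set $G$ of players be ranked by score and paired consecutively. Let $x'$ denote the scores after the round, and let $G'$ be $G$ without its two highest new scorers. Then for every $s>0$ and every outcome,*
$$\sum_{i\in G'}e^{sx_i'}\le e^{\varphi(s)}\sum_{i\in G}e^{sx_i}.$$

**Proof.** Let $w_1\ge w_2\ge\cdots$ be the weights $e^{sx_i}$, and let $\tau=\tanh(\beta s)$. The new normalized weights are $e^{sx_i'-\varphi(s)}=(1+\tau\xi_i)w_i$. The $k$-th game changes their total by $\pm\tau(w_{2k-1}-w_{2k})$, with the plus sign when the higher-ranked player wins.

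If no higher-ranked player wins, the total does not grow. Otherwise let $k$ be the first game in which one does. The total then grows by at most $\tau\sum_{l\ge k}(w_{2l-1}-w_{2l})\le\tau w_{2k-1}$. The winner of game $k$ now has weight $(1+\tau)w_{2k-1}$, so removing the largest new weight cancels the growth. □

Put $F_t=(\ln n)/s+t\psi(s)$. After $t$ rounds of Swiss, the players ranked below position $2t$ satisfy
$$\sum e^{sx_i(t)}\le ne^{t\varphi(s)},\qquad\text{and hence}\qquad x_i(t)\le F_t.\tag{6}$$
This follows by induction. These players are paired among themselves in the next round, so Lemma 5 yields $n-2t-2$ players obeying the next bound. The lowest $n-2t-2$ players then obey it too.

### 4.2 The Front-Runners

Fix $a\in(0,1)$, and put $\eta=\sqrt{(\ln T)/T}$ and $\Gamma=\frac2\eta\ln\frac{2T}\eta$. Both $T\eta$ and $\Gamma$ are $O(\sqrt{T\ln T})$.

Let $x$ be a vector with between $2$ and $2T$ entries. Let $x_{(1)}\ge x_{(2)}$ be its two largest entries, and let $\ell$ be the index of a largest entry. Writing $H$ for entropy, define
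$$V(x)=\max\{\alpha\cdot x+H(\alpha)/\eta:\ \alpha\text{ is a probability vector with }\alpha_\ell\le a\}.$$
Only the leader's weight is capped. The value does not depend on how a tie for the lead is broken.

**Lemma 6**

(a) *$0\le V(x)-ax_{(1)}-(1-a)x_{(2)}\le\ln(2T)/\eta$.*

(b) *The maximizer $\alpha$ is positive, and its entries other than $\alpha_\ell$ are proportional to $e^{\eta x_i}$. Either $\alpha_\ell=a$, or $\alpha_\ell$ is a largest entry of $\alpha$.*

(c) *$V$ is nondecreasing in each entry, and $V(x+d)\le V(x)+\alpha\cdot d+\eta\|d\|_\infty^2/2$ for every $d$.*

(d) *Let $x'$ arise from $x$ by deleting some entries and adding new entries that are at most $F$. If $x'$ has between $2$ and $2T$ entries, then*
$$V(x')\le\max\{V(x)+\eta,\ \ ax'_{(1)}+(1-a)F+\Gamma\}.$$

**Proof.** Part (a) follows from $0\le H\le\ln(2T)$.

For (b), let $S=\eta^{-1}\ln\sum_{i\ne\ell}e^{\eta x_i}$. For a given value $\alpha_\ell=b$, the best choice of the other entries is proportional to $e^{\eta x_i}$. Thus
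$$V(x)=\max_{0\le b\le a}\big[bx_{(1)}+(1-b)S+H(b,1-b)/\eta\big].\tag{7}$$
The expression is strictly concave in $b$, so the optimal $b$ is the smaller of $a$ and $e^{\eta x_\ell}/\sum_ie^{\eta x_i}$. This gives (b).

For (c), let $V_k$ be the same maximum with the cap placed on index $k$ instead of $\ell$. We claim that $V=\min_kV_k$. If $\alpha_k\le a$, then $\alpha$ is feasible for $V_k$. Otherwise, exchanging $\alpha_k$ and $\alpha_\ell$ gives a vector that is feasible for $V_k$ and has no smaller value. This proves the claim. Hence $V$ is nondecreasing, and $V(x+d)\le V_\ell(x+d)$.

Let $\alpha'$ be feasible for $V_\ell$, and let $D$ denote relative entropy. First-order optimality of $\alpha$ gives
$$\alpha'\cdot x+H(\alpha')/\eta\le V(x)-D(\alpha'\|\alpha)/\eta.$$
Gibbs' inequality and Hoeffding's lemma give
$$\alpha'\cdot d-D(\alpha'\|\alpha)/\eta\le\eta^{-1}\ln\sum_i\alpha_ie^{\eta d_i}\le\alpha\cdot d+\eta\|d\|_\infty^2/2 .$$
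Adding the two inequalities proves (c).

For (d), let $\Gamma_0=\eta^{-1}\ln(2T/\eta^2)$. If $x'_{(2)}\le F+\Gamma_0$, then (a) gives the second bound. Otherwise the two largest entries of $x'$ are old entries. The deletions do not increase $V$, since a feasible vector padded with zeros remains feasible. The additions leave the leader unchanged and increase $S$ by at most $\eta^{-1}\ln(1+2Te^{-\eta\Gamma_0})\le\eta$. By (7), they increase $V$ by at most $\eta$. □

**Proof of Theorem 4.** Fix $a$ and $s$, and let $\Lambda=\max\{\varphi(1-2a),\varphi(a)+(1-a)\psi(s)\}$. Because the seeding is random, the error is given by (1) whoever the best player is. So we work under $\mathbb P_0$.

For $t\ge1$, let $A_t$ consist of the first $\min(2t,n)$ players after $t$ rounds. Let $V_t$ be the value of $V$ at their scores, and index the maximizer $\alpha$ by rank. In round $t+1$ these players meet each other, and the signs of the games are independent and fair. So their vector $d$ of score changes satisfies
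$$\mathbb E_0[e^{\alpha\cdot d}\mid\text{past}]=\exp\sum_k\varphi(\alpha_{2k-1}-\alpha_{2k})\le e^{\varphi(\sigma)},\qquad\sigma=\sum_k|\alpha_{2k-1}-\alpha_{2k}|.$$
The inequality holds because $\varphi$ is convex and $\varphi(0)=0$.

Since $\alpha_2\ge\alpha_3\ge\cdots$, we have $\sigma\le|\alpha_1-\alpha_2|+\alpha_3$, where $\alpha_3=0$ if $|A_t|=2$. There are two cases.

- If $\alpha_1\ge\alpha_2$, then $\sigma\le\alpha_1\le a$.
- If $\alpha_1<\alpha_2$, then $\alpha_1=a$ by Lemma 6(b), and $\sigma\le\alpha_2+\alpha_3-a\le1-2a$.

In both cases $\varphi(\sigma)\le\Lambda$.

By (6), the members of $A_{t+1}\setminus A_t$ have scores at most $F_t+\beta$. With $\eta'=\eta(1+\beta^2/2)$, Lemma 6(c) and (d) give
$$e^{V_{t+1}}\le e^{V_t+\alpha\cdot d+\eta'}+e^{(1-a)F_t+\beta+\Gamma}\sum_{i=1}^ne^{ax_i(t+1)}.$$
The last sum has expectation $ne^{(t+1)\varphi(a)}$. Writing $Z=n^{1+(1-a)/s}$, we obtain
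$$\mathbb E_0e^{V_{t+1}}\le e^{\Lambda+\eta'}\,\mathbb E_0e^{V_t}+Ze^{(t+1)\Lambda+\beta+\Gamma}.$$
Since $V_1\le\beta+\Gamma$, induction gives $\mathbb E_0e^{V_T}\le TZe^{T\Lambda+T\eta'+\beta+\Gamma}$.

Finally, the second highest final score is at most $V_T$ by Lemma 6(a). Together with (6), this gives
$$\sum_{i\ne\text{champion}}e^{x_i(T)}\le2Te^{V_T}+e^{(1-a)F_T}\sum_{i=1}^ne^{ax_i(T)}.$$
The expectation of the right side is at most $Ze^{T\Lambda+O(\sqrt{T\ln T})}$, uniformly in $a$ and $s$. Substitute this in (1) and optimize over $a$ and $s$. □

## 5 A Lower Bound for $\Delta_{ADV}$

The adversary first lets one player perform exactly like the best player, while two others emerge from the field by luck. He then keeps two of these three plausible until the end. Which two they are depends on the pairings.

**Theorem 7** $\ \limsup\frac1T\ln(1/\Delta_{ADV})\le E_{ADV}(R)$.

**Lemma 8** *Let $0\le2K_+\le K_-$. Three players have real budgets. In each of $r$ rounds, at most one pair of them is named, and the adversary charges $K_+$ to the member he chooses and $K_-$ to the other. Suppose that the second largest budget is at least $rK_+$ and that the total is at least $r(K_++K_-)+3K_-$. Then the adversary can ensure that two budgets are nonnegative at the end.*

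**Proof.** We show that the hypotheses can be maintained as $r$ decreases. This is clear for the total, and clear if no pair is named.

If the named pair contains the poorest player, charge $K_-$ to him. The other two budgets fall by at most $K_+$.

Otherwise charge $K_-$ to the richest player. His budget was at least a third of the total, hence at least $rK_++K_-$. The second budget falls by $K_+$. In either case two budgets remain at least $(r-1)K_+$. □

**Proof of Theorem 7.** *Parameters.* Write $K_\pm=K(\pm u)$. The difference $K_--2K_+$ increases on $[0,1]$ from a negative value to a positive one. Let $u_0$ be its root. For $u\in[u_0,1]$, define $s\in(0,1]$ and $\theta\in[0,1]$ by
$$\psi(s)=\varphi(u),\qquad\theta K(s)=(1-\theta)(K_--2K_+).$$
Then $\theta I(s)$ is continuous in $u$, vanishes at $u_0$, and equals $C$ at $u=1$. Fix $u<1$ with $\theta I(s)=R$, and put
$$E=\theta K(s)+(1-\theta)K_+=\tfrac13\big[2\theta K(s)+(1-\theta)(K_++K_-)\big].\tag{8}$$

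Let $a=(1-u)/(3-u)$, so that $1-a=2/(3-u)$ and $(1-2a)(1-u)=a(1+u)$. Since $K_\pm=\varphi(1)-\varphi(u)\mp(1\mp u)\varphi'(u)$, we have
$$(1-2a)K_++aK_-=(1-a)\big(\varphi(1)-\varphi(u)\big).$$
Average the two expressions in (8) with weights $1-3a$ and $3a$, and use (2). The result is
$$E=(1-a)\big[\theta K(s)+(1-\theta)(\varphi(1)-\varphi(u))\big]=\frac2{3-u}\Big[\varphi(1)-\varphi(u)-\frac{1-s}sR\Big].$$
Thus $0<E\le E_{ADV}(R)$. It remains to bound the $\limsup$ by $E$.

*A reference law.* Fix $\varepsilon>0$ and a player $k$. Let $t=\lfloor\theta T\rfloor$ and $f=t\varphi'(s')$, where $s'\in(0,s)$ is close to $s$. We define a law $Q$ under which the games of each round are independent given the past.

In the first $t$ rounds, $k$ wins each game with probability $p$ and all other games are fair. Let $\mathcal G$ be the event that at least two other players have not met $k$ and have score at least $f$ at time $t$. For large $T$ we have $Q(\mathcal G)\ge1/2$. This is trivial if $\theta=0$. Otherwise it follows from Lemma 2, by conditioning on the results of $k$.

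If $\mathcal G$ fails, $Q$ continues in the same way. If it holds, let $j$ and $l$ be the first two such players in a fixed order, and call $\{k,j,l\}$ the *trio*. The remaining rounds are played as follows.

- A member of the trio beats an outsider with probability $p$.
- Games between outsiders are fair.
- At most one game per round lies inside the trio. In it, the result of one player, the *favorite*, has law $\pi_u$. The favorite is chosen below, as a function of the history.

Let $P_i$ be the law under which $i$ is the best player and the adversary plays all other games with the conditional probabilities of $Q$. The likelihood ratio $L_i=dP_i/dQ$ involves only the games of $i$. Put $\omega_k=1$ and $\omega_i=1/n$ for $i\ne k$, and define the *cost* $z_i=-\ln(\omega_iL_i)$. Since $\sum_i\omega_i\le2$, a playoff with worst-case error $\Delta$ satisfies
$$2\Delta\ge\sum_i\omega_iP_i[\text{champion}\ne i]=\mathbb E_Q\sum_{i\ne\text{champion}}e^{-z_i}.\tag{9}$$

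*The costs.* At time $t$ on $\mathcal G$ we have $z_k=0$, and
$$z_j,\ z_l\le\ln n+t\varphi(1)-f\le T(\theta K(s)+\varepsilon).\tag{10}$$
The last inequality holds for $s'$ near $s$ and large $T$, because $R+\theta\varphi(1)-\theta\varphi'(s)=\theta K(s)$.

After time $t$, a game against an outsider leaves the cost of a trio member unchanged. A game inside the trio raises the favorite's cost by $K_+$ and his opponent's by $K_-$, in conditional expectation.

Give $k$ the budget $T(E+2\varepsilon)$, and give each of $j$ and $l$ the budget $T(E+\varepsilon-\theta K(s))$. By (8), the hypotheses of Lemma 8 hold with $r=T-t$ when $T$ is large. Choose the favorites by that lemma. Then, whatever the pairings, two members of the trio have the property that their cost at time $t$ plus their later conditional mean increments is at most $T(E+2\varepsilon)$.

The increments are bounded. By Azuma's inequality, with conditional probability $1-o(1)$ none of the three costs exceeds its corresponding sum by more than $\varepsilon T$. At least one of the two members is not the champion. So (9) gives
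$$2\Delta\ge\big(\tfrac12-o(1)\big)e^{-T(E+3\varepsilon)}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. □

## 6 An Upper Bound on $\Delta_{ADV}$

Against an adversary, a long winning record may have been manufactured. Our playoff therefore keeps for each player a *penalty* $c_i$, which measures the evidence that he is not the best. A Swiss qualifying division promotes two players after every round to a final division, which runs at the same time.

Let $0<u<1$, $0<s\le1$ and $a=(1-u)/(3-u)$. Then $0<a<1/3$ and $u=(1-3a)/(1-a)$. Let $V$ be the potential of Section 4.2 with this $a$.

```
Program Two-Divisions(n, T, p, u, s)
  All players start as qualifiers, with penalty c_i = 0.
  Do T times:
    Rank the qualifiers by score and pair them consecutively.
      Set v_i = s for each qualifier i.
    If there are finalists:
      Let alpha be the maximizer for V at (-c_i : i a finalist).
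      Rank the finalists by alpha_i and pair them consecutively.
      If finalist i meets j, set
        v_i = (alpha_i - alpha_j)/(alpha_i + alpha_j).
    Play the games. For each player i, with result xi_i, set
      c_i = max(0, c_i + phi(1) - phi(v_i) - (1 - v_i) beta xi_i).
    Promote the two highest-scoring qualifiers, if any remain.
  Output a player with the smallest penalty.
```

**Theorem 9** *Let $n$ be even, $T\ge2$ and $R=(\ln n)/T$. Suppose that the best player wins each game with conditional probability at least $p$, and that all other results are arbitrary. Then Two-Divisions errs with probability at most*
$$\exp\Big(-\frac{2T}{3-u}\Big[\varphi(1)-\max\{\varphi(u),\psi(s)\}-\frac{1-s}sR\Big]+O(\sqrt{T\ln T})\Big),$$
*where the implied constant depends only on $p$. Hence $\Delta_{ADV}\le\exp(-TE_{ADV}(R)+O(\sqrt{T\ln T}))$.*

The main step is to show that no configuration of finalists is worse than the trio of Section 5, whose weights are $1-2a$, $a$ and $a$. For $y,z\ge0$, define
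$$\lambda(y,z)=(y+z)\,\varphi\Big(\frac{y-z}{y+z}\Big),\qquad\lambda(0,0)=0.$$

**Lemma 10** *Let $y_1\ge y_2\ge\cdots$ be a probability vector of even length. Suppose that $y_1\le a$ or that some entry equals $a$. Then*
$$\sum_k\lambda(y_{2k-1},y_{2k})\le(1-a)\varphi(u)+a\varphi(1).$$

**Proof.** The function $\lambda$ is convex and homogeneous, being a perspective of $\varphi$. It is nonnegative and vanishes on the diagonal. So on the region $y\ge z$ it is nondecreasing in $y$ and nonincreasing in $z$. Subadditivity gives
$$\lambda(y+w,z)\le\lambda(y,z)+w\varphi(1)\qquad(w\ge0).\tag{11}$$
In particular, $\lambda(y,z)\le(y-z)\varphi(1)$ for $y\ge z$. The sum in the lemma is therefore at most $y_1\varphi(1)$, and also at most $\lambda(y_1,y_2)+y_3\varphi(1)$. Here $y_3=0$ if the length is two.

Define the convex function $J(z)=\lambda(1-2z,z)+z\varphi(1)$ on $[0,1/3]$. The bound to be proved is $J(a)$. It is immediate if $y_1\le a$. Otherwise $a$ occurs among $y_2,y_3,\dots$, so $y_2\ge a$.

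Suppose first that $y_3\le a$. Then $y_1\le1-a-y_3$, and monotonicity and (11) give
$$\lambda(y_1,y_2)\le\lambda(1-a-y_3,\,a)\le\lambda(1-2a,a)+(a-y_3)\varphi(1).$$
So the sum is at most $J(a)$.

Suppose now that $y_3>a$. Then at least four entries are at least $a$, so $a\le1/4$ and $u\ge1/3$. Since $y_1\le1-2y_3$ and $y_2\ge y_3$, the sum is at most $J(y_3)$. By convexity, $J(y_3)\le\max\{J(a),J(1/3)\}$. The concavity of $\varphi'$ on $[0,1]$ gives $\varphi(u)\ge u^2\varphi(1)$. Hence
$$J(a)\ge\big[(1-a)u^2+a\big]\varphi(1)=\big[(1-3a)u+a\big]\varphi(1)\ge\varphi(1)/3=J(1/3).\qquad\square$$

**Proof of Theorem 9.** Call $e_i=\varphi(1)-\varphi(v_i)-(1-v_i)\beta\xi_i$ the *charge* to player $i$ in a round. We have $|e_i|\le3\beta$.

*The best player's penalty is small.* The quantity $e^{e_i}=\pi_{v_i}(\xi_i)/\pi_1(\xi_i)$ has mean $1$ under $\pi_1$, and it is nonincreasing in $\xi_i$. So for the best player its conditional mean is at most $1$. Since $e^{\max(0,c)}\le1+e^c$, his final penalty $c_*$ satisfies $\mathbb Ee^{c_*}\le T+1$. By Markov's inequality,
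$$\Pr[c_*\ge z]\le(T+1)e^{-z}.\tag{12}$$

Put
$$\delta=(1-a)\big(\varphi(1)-\max\{\varphi(u),\psi(s)\}\big)\in[0,\beta],\qquad B_t=t\delta-(1-a)\frac{1-s}s\ln n .$$
We show that for *every* sequence of results, at most one player ends with a penalty below $B_T-O(\sqrt{T\ln T})$. If the best player is below this threshold, he is the champion. The theorem then follows from (12).

*The qualifiers.* By Lemma 5, a player who is still a qualifier after $t$ rounds has score at most $F_t$. His penalty is at least the sum of his charges, which is at least
$$t(\varphi(1)-\varphi(s))-(1-s)F_t=t(\varphi(1)-\psi(s))-\frac{1-s}s\ln n=:W_t .$$
Note that $(1-a)W_t\ge B_t$. Penalties are nonnegative, so every qualifier ends with a penalty of at least $\max(0,W_T)\ge B_T$.

*The finalists.* If finalists $i$ and $j$ meet, then $v_j=-v_i$, $\xi_j=-\xi_i$ and $\alpha_i(1-v_i)=\alpha_j(1-v_j)$. The result of the game therefore cancels from their weighted charges:
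$$\alpha_ie_i+\alpha_je_j=(\alpha_i+\alpha_j)\varphi(1)-\lambda(\alpha_i,\alpha_j).$$
By Lemma 6(b), the sorted entries of $\alpha$ satisfy the hypothesis of Lemma 10. Summing over the pairs gives
$$\sum_i\alpha_ie_i\ge(1-a)\big(\varphi(1)-\varphi(u)\big)\ge\delta .$$

Let $V_t$ be the value of $V$ at the negated penalties of the finalists after $t$ rounds. We compare $V_{t+1}$ with $V_t$ using three observations:

- Rounding a penalty up to zero can only decrease $V$.
- The players promoted after round $t+1$ have penalties at least $W_t-3\beta$.
- Every negated penalty is at most $0$.

With $\eta''=\eta(1+9\beta^2/2)$, Lemma 6(c) and (d) now give
$$V_{t+1}\le\max\{V_t-\delta+\eta'',\ \ -B_{t+1}+4\beta+\Gamma\}.$$
Similarly, Lemma 6(a) gives $V_1\le-B_1+4\beta+\Gamma$. By induction, $V_T\le-B_T+4\beta+\Gamma+T\eta''$. By Lemma 6(a) again, the second smallest penalty among the finalists is at least $-V_T$. This proves the claim. □

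## 7 A Lower Bound for $\Delta_{TRANS}$

Theorem 9 applies to TRANS. We now show that a single strong runner-up, with fixed win probabilities, already puts the exponent of DISC out of reach.

**Theorem 11** *If $0<R<C$, then $\limsup\frac1T\ln(1/\Delta_{TRANS})<E_{DISC}(R)$. In particular, $E_{ADV}(R)<E_{DISC}(R)$.*

**Proof.** Let $\theta,s\in(0,1)$ satisfy $\theta I(s)=R$, and let $u\in[0,1]$. We first show that the $\limsup$ is at most
$$\max\{\theta K(s)+(1-\theta)K(u),\ \ (1-\theta)K(-u)\}.\tag{13}$$

Fix a player $k$. Under $P_k$, he is the best player and all other games are fair. Under $P_i$ with $i\ne k$, player $i$ is the best, $k$ beats everyone else with probability $p$, and the remaining games are fair. All these matrices are strongly transitive.

Define the first $t$ rounds of $Q$, the event $\mathcal G$, the player $j$ and the costs as in Section 5. Then (9) and (10) hold as before, and $z_k=0$ at time $t$. After time $t$ on $\mathcal G$, let $Q$ agree with $P_k$ except in the games of $j$. His result has law $\pi_u$ against $k$, and law $\frac12(\pi_u+\pi_1)$ against anyone else.

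Only the games of $j$ now affect $z_j$ and $z_k$. When he meets $k$, their conditional mean increments are $K(u)$ and $K(-u)$. When he meets someone else, his result has law $\frac12(\pi_1+\pi_1)$ under $P_j$ and law $\frac12(\pi_{-1}+\pi_1)$ under $P_k$. By the joint convexity of relative entropy, the mean increments are then at most $K(u)/2$ and $K(-u)/2$. One of $j$ and $k$ is not the champion, so Azuma's inequality and (9) give (13).

If $R<R_c$, use the parameters $\theta,s,u$ of Section 3. There $K(a)>0$ and $I(a)>I(s)$, so by (5) both terms of (13) are smaller than $E_{DISC}(R)$.

If $R\ge R_c$, then $E_{DISC}(R)=K(s_R)>0$, where $I(s_R)=R$. Take $u=1$ and $\theta$ slightly below $1$. Then $s>s_R$, so the first term of (13) is less than $K(s_R)$. The second term is arbitrarily small. □

## 8 The Number of Rounds

**Corollary 12** *Fix $p$, and let $n\to\infty$ through even values.*

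(a) *Let $M$ be DISC or ADV, and fix $\gamma>0$. The least $T$ with $\Delta_M(n,T)\le n^{-\gamma}$ is $(1+o(1))(\ln n)/R_\gamma$, where $R_\gamma$ is the unique root of $E_M(R)=\gamma R$ in $(0,C)$.*

(b) *In each of the three models, and for fixed $\Delta\in(0,1)$, the least $T$ with $\Delta_M(n,T)\le\Delta$ is $(1+o(1))(\ln n)/C$.*

**Proof.** Each $E_M$ is convex and nonincreasing, being a supremum of nonincreasing affine functions. It is positive on $[0,C)$ by (5) and (8). It tends to $0$ at $C$, because $E_{ADV}\le E_{DISC}$ and $E_{DISC}(I(s))=K(s)$ for $s$ near $1$. So $R_\gamma$ exists and is unique.

For $0<R<C$ and $T=\lceil(\ln n)/R\rceil$, Theorems 1, 4, 7 and 9 give $\Delta_M=n^{-E_M(R)/R+o(1)}$. Since $\Delta_M$ is nonincreasing in $T$, this proves (a) and the upper bound in (b).

The lower bound in (b) is the usual strong converse argument. In DISC, the best player's log-likelihood ratio $x_i(T)-T\varphi(1)$ exceeds $(C+\varepsilon)T$ with probability $o(1)$. So if $i$ is the best player, he is crowned with probability at most $e^{(C+\varepsilon)T}\,\mathbb P_0[\text{champion}=i]+o(1)$. The average over $i$ is $e^{(C+\varepsilon)T}/n+o(1)$. This tends to $0$ when $T=\lfloor(\ln n)/(C+2\varepsilon)\rfloor$. □

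## 9 Future Work

We have not determined the exponent of TRANS. The adversary of Section 5 changes his favorites as the pairings unfold, which a fixed matrix cannot do. We do not know whether a playoff can profit from this difference.

The exact results assume a common advantage $p$. With unequal advantages $p_{1j}$, the best player's opponents may grow stronger as he rises in the standings, and the optimal exponent is open.

Our playoffs use $nT/2$ games and allow rematches. It would be useful to know the exponent when the number of games is limited, or when no pair may meet twice, as in chess.
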